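# Optimal Estimation of a Change Point in the Variance Function when the Regression Function is Rough

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the location of a single upward jump, of size $\Delta=\Delta_n$, in the variance function of a random design regression model. The regression function is Hölder of order $\alpha\le1$, and the variance is Hölder of known order $\beta\le1$ on each side of the jump. Known bounds are assumed for the Hölder constants, the fourth moments of the errors, and the design density and its reciprocal. Put $r_n=\max\{n^{-1}\Delta^{-2},\,n^{-2}\Delta^{-2-1/(2\alpha)}\}$. Uniformly consistent estimation is impossible when $\Delta^{1/\beta}/r_n$ is below a small multiple of $\log n$. Above a large multiple of $\log n$, the minimax rate is $r_n$. If $\alpha$ is unknown and ranges over a fixed interval on which the second term of $r_n$ dominates, the optimal rate is $r_n\log\log n$. One estimator attains this rate and also has the limit law available with a known regression function, provided that $n\Delta^{1/(2\alpha)}$ diverges at a prescribed, arbitrarily slow rate and the design density and error laws converge near the jump. The limit is of compound Poisson type for a fixed jump and of Brownian type for a vanishing one.

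KEY WORDS. *Adaptation; Close pairs; Compound Poisson process; Discontinuity point; Minimax rate.*

## 1. Introduction

An abrupt change in the spread of a response affects weights and prediction intervals, and its position is often of direct interest. Finding it involves a difficulty that does not arise for a jump in the mean. The errors are unobserved, and small oscillations of the regression function look like additional noise.

We work with independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ satisfying
$$Y_i=m(X_i)+v^{1/2}(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $\varepsilon_i$ has conditional mean 0 and variance 1, $X$ has density $f$, and $v$ jumps by $\Delta$ at an unknown point $\tau$. Kang and Huh (2002, 2006) applied one-sided kernels to squared residuals. For fixed $\Delta$, Lipschitz $m$ and $f$, and more than four moments, Kang and Huh (2002) stated the rate $n^{-1}$ and a Brownian limit. Related estimators appear in Huh (2005), in Chen, Choi and Zhou (2005) for time series, and in Gao et al. (2019) for a smooth trend. For the volatility of a regularly sampled semimartingale, Bibinger, Jirak and Vetter (2017) showed that the smallest detectable jump has order $(\log n/n)^{\beta/(2\beta+1)}$.

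The effect of a rough mean has been determined for estimating a variance without jumps. See Wang et al. (2008) for fixed design, Shen et al. (2020) for random design, and Aronow and Lopatto (2026) for a constant variance in several dimensions. Under random design it helps to difference responses whose design points are unusually close, an idea also found in Müller, Schick and Wefelmeyer (2003) and Robins et al. (2008).

Here we determine the effect of a rough mean on the estimation of $\tau$. Under the assumptions of Section 2, we find the smallest jump that can be located, the minimax rate above that size, and the cost of not knowing the smoothness of $m$. The first of these has the exponent of Shen et al. (2020). To our knowledge the slower branch of the rate, the cost $\log\log n$, and the limit laws under a rough mean are new. We also show that the Brownian limit in Theorem 1 of Kang and Huh (2002) cannot hold for a fixed jump.

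Our estimator uses the fact that the mean can only increase the expectation of a squared difference. For an upward jump, cumulative sums of squared differences may therefore place the change too far to the left, but they rarely place it too far to the right. We compute such an estimate at every resolution and take a penalized maximum, which is a one-sided relative of the method of Lepski (1990). Proofs are collected in Section 3.

## 2. Estimators and theoretical properties

Fix $\beta\in(0,1]$, $B\ge3$ and $\alpha_0\in(0,1/2]$, and write $e=Y-m(X)$. Let $\mathcal P(\alpha,\Delta)$ be the class of models (1) satisfying the following conditions.

(A.1) For some $\tau\in[1/4,3/4]$, $|v(x)-v(y)|\le B|x-y|^\beta$ whenever $x$ and $y$ both lie in $[0,\tau]$ or both lie in $(\tau,1]$. With $v_-=v(\tau)$ and $v_+=\lim_{x\downarrow\tau}v(x)$, the jump is $\Delta=v_+-v_-\in(0,1]$.

(A.2) The density $f$ is supported on $[0,1]$, where $B^{-1}\le f\le B$.

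(A.3) $|m(x)-m(y)|\le B|x-y|^\alpha$, where $\alpha\in[\alpha_0,1]$.

(A.4) $E(e^4\mid X=x)\le B$ for all $x$.

The direction of the jump is taken as known. A downward jump is handled by reflection, and $\Delta\le1$ is a choice of units. The model, including $\alpha$ and $\Delta$, may change with $n$. Our upper bounds hold along every such sequence, and hence uniformly. Define
$$\delta=\Delta^{1/(2\alpha)},\qquad r_n=r_n(\alpha)=\frac1{n\Delta^2\min(1,n\delta)},\qquad S_n=S_n(\alpha)=\frac{\Delta^{1/\beta}}{r_n}.\tag{2}$$
The jump will be required to satisfy:

(A.5) $S_n\ge C_0\log n$, for a sufficiently large constant $C_0=C_0(B,\beta,\alpha_0)\ge1$.

Up to constants, this says that
$$\Delta\ \gtrsim\ (\log n/n)^{\beta/(2\beta+1)}\ \vee\ (\log n/n^2)^{2\alpha\beta/(4\alpha\beta+2\alpha+\beta)}.$$

We now construct the estimators, using $M=21B^4$ and $A=30MB^2$. These constants are chosen for the proofs and are not tuned for practice. For $k\ge0$ put $d_k=2^{-k}/n$ and $\nu_k=n2^{-k}$. The intervals $((j-1)d_k,jd_k]\subset[0,1]$ are the *cells of level $k$*. A cell is *active* if it contains at least two design points. To an active cell we attach
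$$D=(Y_i-Y_{i'})^2/2,$$
where $i$ and $i'$ are the two smallest indices in it. Let $N_k(J)$ count the active cells of level $k$ contained in an interval $J$.

*Step 1: a search interval.* For $\eta\in\{1,1/2,1/4,\dots\}$ with $\eta\ge1/n$, put $h=1/\lceil4(B/\eta)^{1/\beta}\rceil$ and $J_j=((j-1)h,jh]$. Take the largest $k$ with $N_k(J_j)\ge A\eta^{-2}\log n$. Let $V_j$ be the average of $\min(D,M/\eta)$ over the active cells of that level in $J_j$, with $V_j=0$ if there is no such $k$. Let $\widehat\eta$ be the largest $\eta$ for which
$$\max_{3\le j\le1/h-2}(V_{j+1}-V_{j-1})\ge20\eta.\tag{3}$$
If there is none, all estimators below equal $1/2$. Otherwise, for $\eta=\widehat\eta$ and a maximizer $j_0$, set
$$\widehat Q=J_{j_0-2}\cup\dots\cup J_{j_0+2},\qquad \widehat\theta=(V_{j_0-2}+V_{j_0+2})/2.$$

*Step 2: combining the levels.* For $t$ in the closure of $\widehat Q$, let $\Phi_k(t)$ be the sum of $D-\widehat\theta$ over the active cells of level $k$ contained in $\widehat Q\cap[0,t]$. Let $t_k$ be the smallest minimizer of $\Phi_k$, and define
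$$\widetilde\tau=\max_{k\ge0}\Big\{t_k-\frac{A\log(k+2)}{\nu_k\widehat\eta^{\,2}}\Big\}.\tag{4}$$
When $\alpha$ is known we may instead use $\widehat\tau_\alpha=t_{k(\widehat\eta)}$, where $k(\eta)$ is the smallest $k\ge0$ with $B^2d_k^{2\alpha}\le\eta$.

*Step 3: a local refinement.* This step uses integers $b=b_n\ge2$ satisfying:

(A.6) $b\to\infty$ and $b=O(\log\log n)$.

Relabel the data so that $X_1<\dots<X_n$, and put
$$R_i=\frac b{b+1}\Big(Y_i-\frac1b\sum_{l=1}^bY_{i-l}\Big)^2,\qquad \hat\imath=\#\{i:X_i\le\widetilde\tau\},\qquad T=\lceil\widehat\eta^{-2}\log b\rceil.$$
Let $\bar R$ be the average of $R_i$ over $\hat\imath-T<i\le\hat\imath+T$. Let $\hat\jmath$ be the smallest minimizer of $\sum_{\hat\imath-T<i\le j}(R_i-\bar R)$ over $|j-\hat\imath|\le T$. The final estimator is
$$\widehat\tau=(X_{\hat\jmath}+X_{\hat\jmath+1})/2,\tag{5}$$
except that $\widehat\tau=\widetilde\tau$ if $\hat\imath-T\le b$ or $\hat\imath+T\ge n$. Both $\widetilde\tau$ and $\widehat\tau$ use $B$ and $\beta$, but neither uses $\alpha$ or $\Delta$.

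The first theorem gives the rates. Write $\lambda_n=\log\{\exp(1)+\log_+(1/(n\delta))\}$, so that $\lambda_n=1$ when $n\delta\ge1$.

**Theorem 1.** *Under (A.1)–(A.6),*

(i) $\widehat\tau_\alpha-\tau=O_P(r_n)$;

(ii) $\widetilde\tau-\tau=O_P(\lambda_nr_n)$, *and* $(\widetilde\tau-\tau)_+=O_P\{1/(n\Delta^2)\}$;

(iii) $\widehat\tau-\tau=O_P(r_n\log\log n)$.

For a fixed model, $\widetilde\tau$ thus has rate $n^{-1}$ under any Hölder condition on $m$, with four moments and no smoothness of $f$. The slower branch of $r_n$, where $n\delta<1$, is compatible with (A.5) for large $n$ when $\alpha<\beta/(4\beta+2)$. For example, if $\beta=1$, $\alpha=1/8$ and $\Delta=n^{-0.27}$, then $r_n=n^{-0.38}$, whereas $1/(n\Delta^2)=n^{-0.46}$.

The limit laws need a local continuity condition.

(A.7) There are $f_0>0$ and laws $G_-,G_+$ such that, whenever $x_n-\tau\to0$, we have $f(x_n)\to f_0$. Moreover, the law of $e$ given $X=x_n$ converges weakly, together with its fourth moment, to $G_-$ if $x_n\le\tau$ for all $n$, and to $G_+$ if $x_n>\tau$ for all $n$.

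Let $\sigma_\pm^2$ be the variance of $e^2$ under $G_\pm$, and let $\theta_0$ be the average of the variances of $G_-$ and $G_+$. For an integer $j$, the symbol $\sum^{(j)}a_i$ means $\sum_{0<i\le j}a_i$ if $j\ge0$, and $-\sum_{j<i\le0}a_i$ if $j<0$.

**Theorem 2.** *Assume (A.1)–(A.7) and $n\delta\ge b^3$.*

(i) *If $\Delta\to0$ and $\sigma_\pm>0$, then*
$$nf_0\Delta^2(\widehat\tau-\tau)\xrightarrow{\mathcal D}\operatorname*{argmin}_{z\in\mathbb R}\{|z|/2+\sigma(z)W(z)\},$$
*where $W$ is a two-sided Brownian motion, and $\sigma(z)$ equals $\sigma_+$ for $z\ge0$ and $\sigma_-$ for $z<0$.*

(ii) *If $\Delta$ has a positive limit and $G_\pm$ have no atoms, then*
$$nf_0(\widehat\tau-\tau)\xrightarrow{\mathcal D}(\Gamma_Z+\Gamma_{Z+1})/2,\qquad Z=\operatorname*{argmin}_{j\in\mathbb Z}\ \sum\nolimits^{(j)}(e_i^{*2}-\theta_0).$$
*Here $\dots<\Gamma_0<0<\Gamma_1<\dots$ are the points of a unit Poisson process. The $e_i^*$ are independent of it and of each other, with law $G_-$ for $i\le0$ and $G_+$ for $i\ge1$.*

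The proof shows that the same limits result if the true squared errors replace the $R_i$. Limits of these two types are familiar for a jump in the mean; see Bhattacharya and Brockwell (1976) and Seijo and Sen (2011). Whenever $n\delta\to\infty$, the condition $n\delta\ge b^3$ holds for a sufficiently slowly growing $b$.

**Remark.** Theorem 1 of Kang and Huh (2002) states a Gaussian limit, at fixed $\Delta$, for $nh_2\{\widehat\Delta(\tau+z/n)-\widehat\Delta(\tau)\}$. Here $\widehat\Delta=\widehat v_+-\widehat v_-$ is a difference of one-sided kernel averages, with bandwidth $h_2$, of squared residuals $\widehat e_i^{\,2}$. This limit fails for $m=0$, a step function $v$, uniform design and their quartic kernel.

To see this, fix $z>0$. With probability tending to $\exp(-z)$, no design point lies in $[\tau,\tau+z/n]$. On that event the increment of $\widehat v_+$ is $\sum c_i\widehat e_i^{\,2}$, a sum over $O_P(nh_2)$ points to the right of $\tau$. The weights depend only on the design, sum to zero, and are uniformly $O_P\{(nh_2)^{-2}\}$. Hence $nh_2\sum c_ie_i^2$ has conditional mean zero and conditional variance $O_P\{(nh_2)^{-1}\}$. Replacing $e_i^2$ by $\widehat e_i^{\,2}$ adds $o_P(1)$, because the conditional mean square of their estimator of $m$ tends uniformly to zero. The same argument applies to $\widehat v_-$. Any limit law therefore has an atom at zero, and cannot be a nondegenerate normal law.

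Finally we give the lower bounds. Let $\mathcal G(\alpha,\Delta)$ be the part of $\mathcal P(\alpha,\Delta)$ in which $X$ is uniform and $\varepsilon$ is standard normal and independent of $X$. The infima below are over all estimators $\tau^*$.

**Theorem 3.** *Let $\Delta\le1/2$.*

(i) *There is $c_*>0$ such that, if $S_n\le c_*\log n$, then*
$$\liminf_n\ \inf_{\tau^*}\sup_{\mathcal G(\alpha,\Delta)}P(|\tau^*-\tau|\ge1/8)\ge1/2.$$

(ii) *If $S_n\ge1$, then*
$$\lim_{y\downarrow0}\liminf_n\ \inf_{\tau^*}\sup_{\mathcal G(\alpha,\Delta)}P(|\tau^*-\tau|\ge yr_n)\ge1/2.$$

(iii) *Fix $\alpha_0\le\alpha_1<\alpha_2\le1$, and suppose that $n\Delta^{1/(2\alpha_2)}\le1$ and $S_n(\alpha_1)\ge\log n$. Then, for some $c^*>0$,*
$$\liminf_n\ \inf_{\tau^*}\sup_{\alpha\in[\alpha_1,\alpha_2]}\ \sup_{\mathcal G(\alpha,\Delta)}P\{|\tau^*-\tau|\ge c^*r_n(\alpha)\log\log n\}\ge1/2.$$

Thus (A.5) is sharp up to its constant, and $r_n$ is the minimax rate. Adaptation to $\alpha$ is free for $\widetilde\tau$ when $n\delta\ge1$. In the setting of (iii), with (A.5) holding at $\alpha_1$, it costs exactly a factor of order $\log\log n$. Part (ii) also shows that, when $n\delta\to0$, no estimator attains the rate of Theorem 2 uniformly.

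## 3. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants depending only on $B,\beta,\alpha_0$. We write $E_X$ for expectation given the design, and $\theta=(v_-+v_+)/2$.

We use the inequality of Hájek and Rényi (1955) in the following form. For independent centred $U_l$ with variances at most $M$,
$$P(|U_1+\dots+U_s|\ge as\text{ for some }s\ge s_0)\le2M/(a^2s_0).\tag{6}$$

Given the design, the variables $D$ of one level $k$ are independent, and
$$0\le E_XD-\frac{v(X_i)+v(X_{i'})}2\le\frac{B^2d_k^{2\alpha}}2,\qquad E_XD^2\le\frac{(2B^{1/4}+B)^4}4\le M.\tag{7}$$
Also $\nu_k=n^2d_k$. If $k(\eta)\ge1$, then $d_{k(\eta)}>(\eta/B^2)^{1/(2\alpha)}/2$. Consequently
$$\nu_{k(\eta)}\ge cn\min(1,n\delta)=c/(\Delta^2r_n)\qquad\text{for }\eta\ge\Delta/48.\tag{8}$$
Note that (A.5) implies $n\Delta^{2+1/\beta}\ge\log n$ and $n^2\delta\ge1$.

**Lemma 1.** *Let $c_0=1/(44B^2)$. If $J\subset[0,1]$ is an interval with $\nu_k|J|\ge4$, then*
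$$P\{N_k(J)<c_0\nu_k|J|\}\le\exp(-c_0\nu_k|J|/4).$$

*Proof.* Since $\nu_kd_k\le1$, we have $|J|\ge4d_k$, so $J$ contains at least $|J|/(2d_k)$ cells. Each has design probability at least $p=d_k/B\le1/n$. It is therefore active with probability at least $\binom n2p^2(1-p)^{n-2}\ge4^{-k}/(11B^2)$. Hence $\mu=EN_k(J)\ge2c_0\nu_k|J|$.

Multinomial counts are negatively associated. In particular, the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations (Joag-Dev and Proschan, 1983). Chernoff's bound $P\{N_k(J)<\mu/2\}\le\exp(-\mu/8)$ therefore holds as in the independent case. ∎

Put $u=\{\Delta/(16B)\}^{1/\beta}$. Within distance $u$ of $\tau$, the function $v$ differs by at most $\Delta/16$ from $v_-$ on the left and from $v_+$ on the right. Let $\mathcal E_n$ be the event
$$\Delta/48<\widehat\eta\le\Delta/16,\qquad|\widehat\theta-\theta|\le\Delta/8,\qquad\tau\in\widehat Q\subset[\tau-u,\tau+u].$$

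**Lemma 2.** *Under (A.1)–(A.5), $P(\mathcal E_n)\ge1-Cn^{-2}$.*

*Proof.* Let $\eta_*$ be the power of two in $(\Delta/48,\Delta/24]$. It belongs to the grid because $\Delta\ge n^{-1/2}$. Fix a grid value $\eta\ge\eta_*$ and a window $J_j$. We have $h\le1/12$, $B(4h)^\beta\le\eta$ and $h\ge c\Delta^{1/\beta}$. By (8) and (A.5), for large $C_0$,
$$c_0\nu_{k(\eta)}h\ge cS_n\Delta^{-2}\ge A\eta^{-2}\log n.$$
By Lemma 1, with probability at least $1-n^{-3}$ the level used in $V_j$ exists and is at least $k(\eta)$.

Condition on such a design. The bias in (7) is at most $\eta/2$. Truncation lowers each mean by at most $\eta/4$, because $(D-a)_+\le D^2/(4a)$. The number $N$ of terms is at least $A\eta^{-2}\log n$, so Bernstein's inequality bounds the conditional probability of $|V_j-E_XV_j|>\eta/2$ by $2\exp\{-N\eta^2/(10M)\}\le2n^{-3}$. There are at most $C\Delta^{-1/\beta}\le Cn$ pairs $(\eta,j)$ with $\eta\ge\eta_*$. With probability at least $1-Cn^{-2}$, all of them satisfy
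$$\inf_{J_j}v-\eta\le V_j\le\sup_{J_j}v+\eta.$$

On this event $V_{j+1}-V_{j-1}$ is at most $3\eta$ if $\tau\notin J_{j-1}\cup J_j\cup J_{j+1}$, and at most $\Delta+4\eta$ in any case. For the index with $\tau\in J_j$, which lies in the range allowed in (3), it is at least $\Delta-4\eta$. Hence $\eta_*$ satisfies (3), and $\widehat\eta\ge\eta_*$.

The two upper bounds now give $\tau\in J_{j_0-1}\cup J_{j_0}\cup J_{j_0+1}$ and $\widehat\eta\le\Delta/16$. Thus $\widehat Q$ lies within $4h\le u$ of $\tau$, and $J_{j_0-2}$ and $J_{j_0+2}$ lie on opposite sides of $\tau$. It follows that $|V_{j_0\pm2}-v_\pm|\le2\widehat\eta\le\Delta/8$. ∎

The next lemma expresses the one-sided effect of the mean. Its first bound holds at every level.

**Lemma 3.** *Let $c_1=c_0/(32M)$. For all $k\ge0$ and $x>0$,*
$$P(\mathcal E_n,\ t_k>\tau+x)\le2\exp(-c_1\nu_k\Delta^2x).\tag{9}$$
*If $B^2d_k^{2\alpha}\le\Delta/8$, then also*
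$$P(\mathcal E_n,\ t_k<\tau-x)\le C/(\nu_k\Delta^2x).\tag{10}$$

*Proof.* We may assume $\nu_kx\ge4$ and $x\le u$, since otherwise the bounds are trivial. Then $x\ge4d_k$. Put $s_0=c_0\nu_kx$.

List the variables of the active level $k$ cells contained in $(\tau,\tau+u]$ from left to right as $D_1,D_2,\dots$. Let $\tau'$ be the smallest multiple of $d_k$ not below $\tau$. On the event in (9) we have $\Phi_k(t_k)<\Phi_k(\tau')$. Hence $\sum_{l\le s}(D_l-\widehat\theta)<0$ for some $s\ge N_k((\tau,\tau+x])$. Since $E_XD_l\ge\theta+7\Delta/16$ and $\widehat\theta\le\theta+\Delta/8$, this implies
$$\sum_{l\le s}(E_XD_l-D_l)\ge s\Delta/4.\tag{11}$$
This condition no longer involves Step 1.

As $D_l\ge0$, the inequality $\exp(-y)\le1-y+y^2/2$ for $y\ge0$ gives $E_X\exp\{a(E_XD_l-D_l)\}\le\exp(a^2M/2)$ for $a>0$. Take $a=\Delta/(4M)$. Given the design,
$$\exp\Big\{a\sum_{l\le s}(E_XD_l-D_l)-sa^2M/2\Big\}$$
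is a nonnegative supermartingale, and under (11) it is at least $\exp\{s\Delta^2/(32M)\}$. By the maximal inequality, (11) holds for some $s\ge s_0$ with probability at most $\exp\{-s_0\Delta^2/(32M)\}$. Lemma 1 bounds the probability that $N_k((\tau,\tau+x])<s_0$, and (9) follows.

For (10), list the active cells contained in $[\tau-u,\tau]$ from right to left. Compare $\Phi_k(t_k)$ with the value of $\Phi_k$ at the largest multiple of $d_k$ not above $\tau$. On the event in (10), this gives $\sum_{l\le s}(D_l-\widehat\theta)\ge0$ for some $s\ge N_k((\tau-x,\tau])$. Now $E_XD_l\le\theta-3\Delta/8$ by (7), and $\widehat\theta\ge\theta-\Delta/8$. Therefore $\sum_{l\le s}(D_l-E_XD_l)\ge s\Delta/4$. Apply (6) and Lemma 1. ∎

**Proof of Theorem 1.** On $\mathcal E_n$, $\widehat\eta$ is one of at most two fixed powers of two in $(\Delta/48,\Delta/16]$. For each of them, (8)–(10) give
$$P(\mathcal E_n,\ |t_{k(\eta)}-\tau|>yr_n)\le C/y.$$
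This proves (i).

On $\mathcal E_n$ the penalty in (4) is at least $256A\log(k+2)/(\nu_k\Delta^2)$, and $256Ac_1\ge2$. By (9),
$$P\Big(\mathcal E_n,\ \widetilde\tau>\tau+\frac y{n\Delta^2}\Big)\le\sum_{k\ge0}\frac{2\exp(-c_1y2^{-k})}{(k+2)^2}.$$
The right side is free of $n$ and tends to zero as $y\to\infty$.

For the other direction take $k_*=k(\eta_*)$. By (8), $2^{k_*}\le C\max\{1,1/(n\delta)\}$, and on $\mathcal E_n$ the penalty at $k_*$ is at most $C\lambda_nr_n$. Hence $\widetilde\tau\ge t_{k_*}-C\lambda_nr_n$. Together with (10), this proves (ii).

For (iii), use the ordered labels and let $i_0=\#\{i:X_i\le\tau\}$. By (A.2) and Chebyshev's inequality for binomial counts, every deterministic sequence $L\ge1$ satisfies
$$\#\{i:|X_i-\tau|\le L/n\}=O_P(L),\qquad\max_{|i-i_0|\le L}|X_i-\tau|=O_P(L/n).\tag{12}$$
Thus $\hat\imath-i_0=O_P(n\lambda_nr_n)$. Since $T=O_P(\Delta^{-2}\log b)$, a second use of (12) gives
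$$\widehat\tau-\tau=O_P\{\lambda_nr_n+(\log b)/(n\Delta^2)\}.$$
Finally, $n^2\delta\ge1$ implies $\lambda_n=O(\log\log n)$. ∎

**Proof of Theorem 2.** We may assume $\alpha\le1/2$. Otherwise (A.3) also holds with exponent $1/2$, and $n\Delta\ge\log n\ge b^3$.

Here $r_n=1/(n\Delta^2)$ and $\lambda_n=1$, so $\hat\imath-i_0=O_P(\Delta^{-2})$. On $\mathcal E_n$, $T$ is of exact order $\Delta^{-2}\log b$. Choose $L=\lceil C\Delta^{-2}\log b\rceil$ so that, with probability tending to one, the window of Step 3 lies in $I=\{i:|i-i_0|\le L\}$. We have
$$(L+b)/n\le Cb\Delta^{1/\beta}/S_n=o(\Delta^{1/\beta}).$$
Hence the exceptional case in (5) has vanishing probability. By (12), uniformly for $|i-i_0|\le L+b$,
$$v_i:=v(X_i)=\begin{cases}v_-+o_P(\Delta),&i\le i_0,\\ v_++o_P(\Delta),&i>i_0.\end{cases}\tag{13}$$

We first show that
$$\max_{I'}\Big|\sum_{i\in I'}(R_i-e_i^2)\Big|=o_P(\Delta^{-1}),\tag{14}$$
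where $I'$ ranges over the subintervals of $I$. Put $a=b/(b+1)$, $\bar e_i=b^{-1}\sum_{l=1}^be_{i-l}$ and $\mu_i=m(X_i)-b^{-1}\sum_{l=1}^bm(X_{i-l})$. Then
$$R_i-e_i^2=-\frac{e_i^2}{b+1}-2ae_i\bar e_i+a\bar e_i^{\,2}+2a\mu_i(e_i-\bar e_i)+a\mu_i^2.\tag{15}$$

By (12), the average of $X_i-X_{i-b}$ over $I$ is $O_P\{b(L+b)/(nL)\}=O_P(b^2/n)$. Since $\mu_i^2\le B^2(X_i-X_{i-b})^{2\alpha}$, Jensen's inequality and $n\delta\ge b^3$ give
$$\sum_{i\in I}\mu_i^2=O_P\{L(b^2/n)^{2\alpha}\}=O_P(L\Delta b^{-2\alpha_0})=o_P(\Delta^{-1}).$$
The term $\mu_i(e_i-\bar e_i)$ is a combination, with bounded total weight, of the sequences $\mu_ie_{i-l}$, $0\le l\le b$. Given the design, each of these is independent and centred. By Doob's inequality, this term contributes $O_P\{(\sum\mu_i^2)^{1/2}\}=o_P(\Delta^{-1})$ to (14).

The first three terms of (15) have total conditional mean $(b^{-1}\sum_lv_{i-l}-v_i)/(b+1)$. By (13), these means contribute $O_P(L\Delta/b)=o_P(\Delta^{-1})$. After centring, we apply Doob's inequality to each of the three terms.

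- The first consists of independent variables with variances at most $C/b^2$.
- The second consists of martingale differences with variances at most $C/b$.
- The third has variances at most $C/b^2$, and is independent within each residue class of $i$ modulo $b$. If the classes have sizes $n_1,\dots,n_b$, its maximal partial sum has $L_2$ norm at most $C\sum_ln_l^{1/2}/b\le C(L/b)^{1/2}$.

All three therefore contribute $O_P\{(L/b)^{1/2}\}=o_P(\Delta^{-1})$. This proves (14).

Sums of $e_i^2-v_i$ over subintervals of $I$ are uniformly $O_P(L^{1/2})$. With (13) and (14), this yields
$$\bar R-\theta=O_P\Big(\frac{\Delta|\hat\imath-i_0|}T+\frac{L^{1/2}}T\Big)+o_P(\Delta)=o_P(\Delta).$$
Define
$$\varphi_n(j)=\sum\nolimits^{(j)}(R_{i_0+i}-\bar R),\qquad U_n(j)=\sum\nolimits^{(j)}(e_{i_0+i}^2-v_{i_0+i}).$$
Uniformly in $|j|\le L$,
$$\varphi_n(j)=U_n(j)+|j|\Delta\{1/2+o_P(1)\}+o_P(\Delta^{-1}).\tag{16}$$

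The variable $Z_n=\hat\jmath-i_0$ minimizes $\varphi_n$ over a window that, for every fixed $y$, contains $\{|j|\le y\Delta^{-2}\}$ with probability tending to one. In particular $\varphi_n(Z_n)\le0$ with probability tending to one. By (16), apart from an event of vanishing probability, $|Z_n|\ge y\Delta^{-2}$ forces $U_n(Z_n)\le-|Z_n|\Delta/4$. By (6) this has probability at most $C/y$. Hence $\Delta^2Z_n$ is tight.

(i) By (A.7), the conditional variances of $e^2$ converge to $\sigma_\pm^2$ uniformly on shrinking one-sided neighbourhoods of $\tau$, and $e^4$ is asymptotically uniformly integrable there. Apply the Lindeberg functional central limit theorem, given the design, to $U_n$. By (16), $\Delta\varphi_n(\lfloor z\Delta^{-2}\rfloor)$ converges weakly on compact sets to $|z|/2+\sigma(z)W(z)$.

This continuous process tends to infinity with $|z|$, and its minimizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Together with tightness, these are the conditions of the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). So $\Delta^2Z_n$ converges in law to that minimizer. The law of large numbers for binomial counts and monotonicity give
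$$nf_0\Delta^2(X_{i_0+\lfloor z\Delta^{-2}\rfloor}-\tau)\to z$$
in probability, uniformly on compact sets. Part (i) follows.

(ii) By the Poisson limit for binomial counts and (A.7), any fixed number of the pairs $(nf_0(X_{i_0+j}-\tau),e_{i_0+j})$ converge jointly in law to $(\Gamma_j,e_j^*)$. By (16), $\varphi_n(j)$ converges jointly with them to $\sum^{(j)}(e_i^{*2}-\theta_0)$. This walk drifts to $+\infty$ in both directions and has no ties, because $G_\pm$ have no atoms. Since $Z_n$ is tight, part (ii) follows. ∎

For the lower bounds we hide part of the variance in a random mean. Bounded priors with Gaussian moments were used for this purpose by Wang et al. (2008) and Shen et al. (2020). Weights whose squares sum to one appear in Aronow and Lopatto (2026). Mixing over resolutions to obtain an iterated logarithm follows Spokoiny (1996).

From now on the design is uniform and the errors are Gaussian. Let $P_0$ be the law of the sample when $m=0$ and $v=v_0$, where $1/2\le v_0\le1$. A *perturbation* $(J,w,\alpha)$ consists of an exponent $\alpha$, an interval $J$ on which $v_0=1$, and a function $0\le w\le\Delta$. We require that $w$ vanish off $J$ and that $w^{1/2}$ be Lipschitz on $J$ with constant $\Delta^{1/2}/|J|$. The perturbed variance is $v_0-w$. The perturbed mean is zero if $n\delta>1$, and is otherwise drawn as follows.

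Let $q=\lceil1+1/(2\alpha_0)\rceil$. Let $\xi_j$ be independent copies of a bounded variable whose first $q$ moments are standard normal; Gaussian quadrature provides one. With $d=C_1\delta$ and $\psi(t)=\cos(\pi t/2)1\{|t|\le1\}$, put
$$\zeta(x)=\sum_j\xi_j\psi(x/d-j),\qquad\kappa(x)=\min\{1,\operatorname{dist}(x,J^c)/d\},\qquad m=w^{1/2}\kappa\zeta.$$
Since $\sum_j\psi(t-j)^2=1$, the first $q$ moments of each $\zeta(x)$ are standard normal.

As $\kappa\le|J|/d$, the function $w^{1/2}\kappa$ has Lipschitz constant at most $2\Delta^{1/2}/d$. Hence
$$|m(x)-m(y)|\le C\Delta^{1/2}\min(1,|x-y|/d)\le CC_1^{-\alpha}|x-y|^\alpha.$$
For a large constant $C_1$, every realization satisfies (A.3). Condition (A.4) holds because $3v^2\le B$. Let $\Lambda$ be the likelihood ratio of the resulting mixture with respect to $P_0$.

**Lemma 4.** *Consider two perturbations $(J,w,\alpha)$ and $(J',w',\alpha')$ with the same $\Delta\le1/2$. Suppose that $n\delta$ and $n\delta'$ either both exceed 1 or are both at most 1. Then*
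$$E_0\Lambda\Lambda'\le\exp\{C|J\cap J'|/r_n(\alpha')+Cn^{-2\alpha_0}\},$$
*and $E_0\Lambda\Lambda'=1$ if $J$ and $J'$ are disjoint.*

*Proof.* Draw the two means independently. At $x\in J\cap J'$, write them as $w^{1/2}s$ and $w'^{1/2}s'$, and put $\rho=(ww')^{1/2}\le\Delta$. Given $X=x$, the null expectation of the product of the two likelihood ratios of one response is the Gaussian integral
$$\Psi=\frac1{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho ss'-\rho^2(s^2+s'^2)}{2(1-\rho^2)}\Big\}=\sum_{l\ge0}\frac{\rho^l}{l!}H_l(s)H_l(s').\tag{17}$$
The series is Mehler's formula, with $H_l$ the probabilists' Hermite polynomials. Off $J\cap J'$ the expectation is 1. Therefore
$$E_0\Lambda\Lambda'=E(1+F/n)^n\le E\exp(F),\qquad F=n\int_{J\cap J'}(\Psi-1)\,dx.$$
This settles the disjoint case. Put $\ell=|J\cap J'|$. If both means vanish, then $\Psi-1\le\Delta^2$, and $F\le n\ell\Delta^2=\ell/r_n(\alpha')$.

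Otherwise, condition on the first mean. The variables $s$ and $s'$ are bounded, so $|\Psi-1|\le C\Delta$. Wherever $\kappa'=1$ we have $EH_l(s')=0$ for $1\le l\le q$. At such points, Taylor's formula in $\rho$ and (17) bound the conditional mean of $\Psi-1$ by $C\Delta^{q+1}\le C\Delta^2\delta'$. The remaining part of $J'$ has length at most $2d'$. Thus the conditional mean of $F$ is at most $Cn\ell\Delta^2\delta'+Cnd'\Delta$.

Moreover, $F$ depends on at most $\ell/d'+3$ of the $\xi_j'$, and changing one of them changes $F$ by at most $Cnd'\Delta$. For a function of independent variables with differences bounded by $a_j$, one has $E\exp(F-EF)\le\exp(\sum a_j^2/8)$ (McDiarmid, 1989). Hence
$$\log E\exp(F)\le C\{n\ell\Delta^2\delta'+nd'\Delta+(\ell/d'+3)(nd'\Delta)^2\}.$$
The lemma follows from $nd'\le C_1$, $\Delta=\delta'^{\,2\alpha'}\le n^{-2\alpha_0}$ and $n^2\delta'\Delta^2=1/r_n(\alpha')$. ∎

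**Proof of Theorem 3.** A law with likelihood ratio $\Lambda$ is within $(E_0\Lambda^2-1)^{1/2}$ of $P_0$ in total variation. We use this in each part.

(i) Take $v_0=1$, $h=\Delta^{1/\beta}$ and $c_*\le1$. Since $n\Delta^{2+1/\beta+1/(2\alpha_0)}\le S_n\le\log n$, we have $h\le n^{-\gamma}$ for some $\gamma=\gamma(\beta,\alpha_0)>0$. For $t\in[1/4,3/4]$, let
$$J=(t-h,t],\qquad w(x)=\Delta\{1-(t-x)/h\}^2\quad\text{on }J.$$
Then $1-w$ satisfies (A.1) with $\tau=t$ and Hölder constant at most 2.

Average these perturbations over $K=\lfloor1/(8h)\rfloor$ values of $t$ in $[1/4,3/8]$ spaced $h$ apart. By Lemma 4, the averaged likelihood ratio $\bar\Lambda$ satisfies
$$E_0\bar\Lambda^2-1\le K^{-1}\exp\{CS_n+o(1)\},$$
which tends to zero if $Cc_*\le\gamma/2$. The same holds with $[5/8,3/4]$ in place of $[1/4,3/8]$, so the two mixtures merge in total variation. The probability of $\tau^*>1/2$ under the first and that of $\tau^*\le1/2$ under the second therefore sum to at least $1-o(1)$. Each event entails an error of at least $1/8$.

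(ii) Take $v_0=1-\Delta$ on $[0,1/2]$ and $v_0=1$ on $(1/2,1]$. Then $P_0$ belongs to every class $\mathcal G(\alpha,\Delta)$, with $\tau=1/2$. For $y\le1/8$ put $\ell=2yr_n$, which is at most $1/4$ because $S_n\ge1$. The perturbation with $J=(1/2,1/2+\ell]$ and $w=\Delta$ on $J$ moves the change point to $1/2+\ell$. By Lemma 4, $E_0\Lambda^2\le\exp\{Cy+o(1)\}$. No estimate is within distance less than $\ell/2$ of both change points, and the claim follows.

(iii) Keep the same $P_0$. Since $\log(1/\Delta)\ge2\alpha_2\log n$,
$$\log\{r_n(\alpha_1)/r_n(\alpha_2)\}\ge(\alpha_2/\alpha_1-1)\log n.$$
With $K=\lfloor(\log n)^{1/2}\rfloor$, we can therefore choose $\alpha_2=a_1>a_2>\dots>a_K\ge\alpha_1$ such that $r_n(a_{j+1})=r_n(a_j)\log n$.

Put $\ell_j=2c^*r_n(a_j)\log\log n$. These lengths tend to zero uniformly, since $r_n(\alpha_1)\le1/\log n$. Let $\Lambda_j$ correspond to $J=(1/2,1/2+\ell_j]$, $w=\Delta$ on $J$, and exponent $a_j$. For small $c^*$, Lemma 4 gives $E_0\Lambda_j^2\le2(\log n)^{1/4}$. For $j<l$, applying it with $\alpha'=a_l$ gives
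$$E_0\Lambda_j\Lambda_l\le\exp\{C\log\log n/\log n+Cn^{-2\alpha_0}\}.$$
Hence $E_0(K^{-1}\sum_j\Lambda_j)^2\to1$, and the average $\bar P$ of the $K$ mixtures merges with $P_0$ in total variation.

Let $\mathcal A=\{|\tau^*-1/2|<\ell_1/2\}$. Then $P_0(\mathcal A^c)+\bar P(\mathcal A)\ge1-o(1)$. Under $P_0\in\mathcal G(a_1,\Delta)$, the error on $\mathcal A^c$ is at least $\ell_1/2$. Under the $j$th mixture, which is carried by $\mathcal G(a_j,\Delta)$, the error on $\mathcal A$ is at least $\ell_j-\ell_1/2\ge\ell_j/2$. This proves (iii). ∎
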